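\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\Lo}{L_{\mathrm{open}}}
\newcommand{\Lc}{L_{\mathrm{closed}}}
\newcommand{\Lf}{L_{\mathrm{loop}}}
\newcommand{\La}{L_{\mathrm{arc}}}

\title{Exact Solutions and Unbounded Complexity of Bellman's Lost-in-a-forest Problem for Two Lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hiker stands at a known point on the bisector of a wedge of angle $\beta$ and does not know the heading. We determine the shortest escape length for every $\beta\le\pi/2$, both for open paths and for paths that return to the start. The arc-and-tangent path of Isbell type is optimal exactly when $\beta\le\pi/3$. For closed curves with no prescribed starting point, we find the exact minimum at every angle. As $\beta\to\pi$, we obtain the optimal lengths to second order. We also show that every shortest open path then crosses the inscribed disk along at least $7\pi/(12(\pi-\beta))-O(1)$ chords, so no bounded number of segments and arcs suffices for all wedges. The main tool is an ordering theorem for shortest paths from the center of a circle to an arbitrary finite set of its tangents.
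\end{abstract}

\noindent\textbf{Classification}

Metric Geometry (math.MG); Optimization and Control (math.OC)

52A40, 52A10, 49Q10

\tableofcontents

\section{Introduction}

Bellman's lost-in-a-forest problem asks for the shortest path that is sure to lead out of a forest of known shape \cite{Bellman,FW}. In one classical version, only the heading is unknown. For a half-plane whose boundary is at distance $1$, Isbell \cite{Isbell} found the optimal length $1+\sqrt3+7\pi/6$, and Joris \cite{Joris} gave a complete proof. Here the path must meet every tangent of the unit circle. Dobrev, Kr\'alovi\v{c} and Pardubsk\'a \cite{DKP} treated two searchers, each responsible for a half circle. Conley and Georgiou \cite{CG} found the shortest path meeting the tangents along any one arc.

Deng \cite{Deng24,Deng26} considered a forest bounded by two lines at angle $\beta$, with the hiker on the bisector. Sections 4 and 6 of \cite{Deng26} compare an arc-and-tangent path numerically with polylines of a few segments. The best candidate changes irregularly with $\beta$. These computations give upper bounds. The results for one arc do not supply matching lower bounds, because the hiker may choose which side to reach for each heading, and the set of tangents that are met may be disconnected. This suggests the following question.

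\begin{quote}
Can every wedge be escaped optimally by a path with a bounded number of segments and arcs? Which paths are actually optimal?
\end{quote}

The answer to the first part is no. Put the hiker at distance $1$ from both lines, and let $\delta=\pi-\beta$. Our contributions are as follows.
\begin{itemize}
\item A shortest path from the center of a circle to any finite set of tangents can be chosen with its turning points in convex position and in cyclic order (Theorem~\ref{thm:order}).
\item We solve the open and closed problems for all $\beta\le\pi/2$ (Theorem~\ref{thm:exact}). The solution improves several values tabulated in \cite{Deng26}.
\item We solve the problem for closed curves with no prescribed starting point, for all $\beta$ (Theorem~\ref{thm:loop}).
\item As $\delta\to0$, the shortest open path has length
\[
1+\sqrt3+\frac{7\pi}6-\delta-\frac{7\pi}{144}\delta^2+O(\delta^3),
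\]
and it contains at least $7\pi/(12\delta)-O(1)$ chords of the unit circle (Theorem~\ref{thm:flat}). Isbell's path, the limiting case, contains no full chord.
\end{itemize}
For paths from the prescribed starting point, we do not determine the exact length when $\pi/2<\beta<\pi$.

Several ingredients come from earlier work. The reduction to polylines and the description of escape by covered angles are in \cite{Deng26}. Uncrossing, and comparison with a path that goes around the circle the other way, are used by Joris \cite{Joris} for the full set of tangents. Temerev and Doria \cite{TD} also combine an ordering argument with support function estimates, for a triangle with unknown starting point.

\section{General formulation by covered directions}

Let $O$ be the origin and $D$ the open unit disk. Put $u(\theta)=(\cos\theta,\sin\theta)$, so that $u'(\theta)=u(\theta+\pi/2)$, and let $B_\theta=\{x:x\cdot u(\theta)=1\}$. Fix $0\le\beta<\pi$ and $\delta=\pi-\beta$. The sides of the wedge lie on $B_\theta$ and $B_{\theta+\delta}$, where $\theta$ is unknown. The distance in \cite{Deng26} is $1/2$, so lengths there are half of ours.

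\begin{definition}[Three escape problems]
A rectifiable curve $\gamma$, of length $|\gamma|$, \emph{escapes} if it meets $B_\theta\cup B_{\theta+\delta}$ for every $\theta$. An \emph{open path} starts at $O$. A \emph{closed path} starts and ends at $O$. A \emph{loop} is any closed curve. The infima of the escaping lengths in these classes are $\Lo$, $\Lc$ and $\Lf$.
\end{definition}

Shortest open and closed escape paths exist by the Arzel\`a--Ascoli theorem.

\begin{definition}[Covered directions and gaps]
A point $x$ \emph{covers} $\theta$ if $x\cdot u(\theta)\ge1$. A compact set with support function $h(\theta)=\max_x x\cdot u(\theta)$ covers the closed set $A=\{h\ge1\}$. The components of $U=\{h<1\}$ are its \emph{gaps}.
\end{definition}

We regard $A$ and $U$ as subsets of the circle or as periodic subsets of $\mathbb R$. Points of $D$ cover nothing. For $0\le\omega<\pi/2$, the point $x=\sec\omega\,u(\varphi)$ covers $I(x)=[\varphi-\omega,\varphi+\omega]$. In particular, $V(a,b)=B_a\cap B_b$ covers $[a,b]$ when $0<b-a<\pi$. A polyline covers exactly what its vertices cover. Along a curve that avoids $D$, the intervals $I(x)$ vary continuously, so their union is an interval.

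Every escaping curve satisfies
\begin{equation}\label{eq:escape}
U\cap(U+\delta)=\emptyset ,
\end{equation}
and the converse holds for curves that meet $\overline D$. Under \eqref{eq:escape}, the set $U$ has measure at most $\pi$ on the circle, and every gap has length at most $\delta$. Condition \eqref{eq:escape} holds whenever $U$ lies in a union of open arcs of length at most $\delta$ at mutual distances at least $\delta$.

If $\theta\in A$, integrating $h\ge x\cdot u$ for a point $x$ that covers $\theta$ gives
\begin{equation}\label{eq:chord}
\int_{\theta-y}^{\theta+y}h\ \ge\ 2\sin y\qquad(0\le y\le\pi).
\end{equation}

\begin{definition}[Arc-and-tangent path]
This path goes from $O$ through $V(0,\pi/3)$ to $u(\pi/3)$, and then follows the unit circle counterclockwise. The open version leaves the circle at $u(3\pi/2-\delta)$ and ends at $V(3\pi/2-\delta,2\pi-\delta)$. The closed version leaves at $u(5\pi/3-\delta)$ and returns to $O$ through $V(5\pi/3-\delta,2\pi-\delta)$.
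\end{definition}

Both versions cover $[0,2\pi-\delta]$, so they escape. Their lengths are
\[
\La=1+\sqrt3+\frac\pi6+\beta\quad\text{(open)},\qquad
\La=2\sqrt3+\frac\pi3+\beta\quad\text{(closed)}.
\]

\begin{definition}[Shortcut]
Let $0<g=b-a\le\pi$. The \emph{shortcut of size $g$} replaces the circular arc from $u(a-g/2)$ to $u(b+g/2)$ by the polyline through $V(a-g/2,a)$ and $V(b,b+g/2)$.
\end{definition}

A shortcut loses only the directions in $(a,b)$. Its length is $2\tan\frac g4+2\sec\frac g4\sin\frac{3g}4=4\sin\frac g2$, so it saves
\[
s(g):=2g-4\sin\frac g2=\frac{g^3}{12}+O(g^5).
\]
On $[0,\pi]$ the function $s$ is increasing and convex. The ratio $s(g)/g^3=\frac14\int_0^1(1-t)^2\cos(gt/2)\,dt$ is decreasing.

\section{Proof of cyclic order and general lower bound}

In this section we reduce the open and closed problems to convex polylines, and then bound their lengths by integrals of the support function.

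\begin{theorem}[Cyclic order]\label{thm:order}
Let $S$ be a nonempty finite set of directions. Among the shortest open paths that cover $S$ there is a polyline $OP_1\cdots P_m$ with the following properties.
\begin{enumerate}
\item[(i)] $P_1,\dots,P_m$ are the vertices of their convex hull $K$, in cyclic order.
\item[(ii)] No line $P_iP_{i+1}$, $1\le i<m$, strictly separates $O$ from a vertex of $K$.
\item[(iii)] Each $P_i$ covers a direction that is an outer normal of $K$ at $P_i$.
\end{enumerate}
The same holds for closed paths $OP_1\cdots P_mO$.
\end{theorem}

\begin{proof}
The proof has four steps.

(1). \emph{Private directions.} Select on a path one point for each direction in $S$, and join these points in order. This does not increase the length. By compactness, some polyline is therefore a shortest path. Choose one with the fewest vertices.

Each $P_i$ covers a direction of $S$ that no other vertex covers, since otherwise it could be deleted. Call such a direction \emph{private}. It exposes $P_i$ as an extreme point of $K_0=\operatorname{conv}(O,P_1,\dots,P_m)$. This proves (iii). It also shows that no three of the $P_i$ are collinear, and that none of the arcs $I(P_i)$ contains another.

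Let $v_-$ and $v_+$ be the unit directions of the edges entering and leaving $P_i$, with $v_+=0$ at a free end. We may move $P_i$ along any vector $z$ with $z\cdot u(\theta)\ge0$ for all its private directions $\theta$. Minimality gives $(v_--v_+)\cdot z\ge0$. By Farkas' lemma, $v_--v_+$ is a nonnegative combination of these $u(\theta)$. Thus
\begin{equation}\label{eq:farkas}
v_--v_+\text{ is an outer normal of $K_0$ at $P_i$, with direction in }I(P_i).
\end{equation}

(2). \emph{Uncrossing.} An edge $XY$ that has neither $P_i$ nor $P_{i+1}$ as an endpoint is disjoint from the line $P_iP_{i+1}$. Indeed, a common point would be interior to the segment $P_iP_{i+1}$, because its endpoints are extreme in $K_0$. Reverse the part of the path between the two edges. The triangle inequalities through the common point show that the length decreases. The decrease is strict, since at least one of $X,Y$ is off the line.

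(3). \emph{The final convex chain.} Suppose that the path is open, $i\le m-2$, and $P_i,\dots,P_m$ are in cyclic order on the boundary of $K$. We claim that $O$ lies strictly on the same side of the line $P_iP_{i+1}$ as $P_m$.

Suppose not. Write $P=P_i$, $Q=P_{i+1}$ and $E=P_m$. Call the part from $Q$ to $E$ the \emph{tail}, and let $\ell$ be its length. After a reflection and a rotation, the polygon $PQ\cdots E$ is counterclockwise, $O$ is on or to the right of $PQ$, and
\[
Q=(1,\tan\omega),\qquad I(Q)=[0,2\omega].
\]
The points $O,Q,\dots,E,P$ lie in this order on the boundary of their convex hull. Hence the polar angles of $Q,\dots,E,P$ increase from $\omega$ to some $\varphi\le\omega+\pi$. Their covered arcs are not nested, so both endpoints of these arcs increase as well. Writing $I(P)=[\varphi-\omega_P,\varphi+\omega_P]$, we see that the tail covers only directions in
\[
J=[0,\varphi+\omega_P].
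\]

Let $u(x)$ be the direction of $PQ$. The position of $O$ allows us to take $x\in(\omega-\pi,\omega]$. Let $\psi_1<\dots<\psi_k$ be the direction angles of the edges of the tail, obtained from $x$ by adding the successive turning angles. The vector $u(x)-u(\psi_1)$ has direction
\[
\frac{x+\psi_1-\pi}2\in\Bigl(x-\frac\pi2,\,x\Bigr)\subset(2\omega-2\pi,\,\omega).
\]
By \eqref{eq:farkas} at $Q$, this angle is nonnegative. Therefore
\begin{equation}\label{eq:angles}
0<x\le\omega<\frac\pi2,\qquad \psi_1\ge\pi-x>\omega .
\end{equation}
By \eqref{eq:farkas} at $E$, we have $E\cdot u(\psi_k)\ge1$ and $(P-E)\cdot u(\psi_k)\le0$. The second inequality says that the exterior angle of $PQ\cdots E$ at $E$ is at least $\pi/2$. Hence $\psi_k<x+3\pi/2$.

We first show that $\ell<1$. The segment $PQ$ meets $D$, since otherwise it would cover $J$, and $E$ would have no private direction. It enters $D$ at $X=u(x+\pi/2+\eta)$, where $0<\eta\le\pi/2$ and $\cos\eta$ is the distance from $O$ to the line $PQ$. Since $Q\in B_0$,
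\[
|XQ|=\sin\eta+\frac{1+\cos\eta\sin x}{\cos x}\ge\sin\eta+\sec x .
\]
Replace everything after $X$ by the clockwise circular arc to $(0,1)$, followed by the segment to $(1,1)$. This has length $x+\eta+1$. From $P$ onward the new path avoids $D$, so it covers $J$. Minimality gives
\[
\ell\le1+(\eta-\sin\eta)-(\sec x-x)<1 .
\]
Here $\eta-\sin\eta\le\pi/2-1<0.58$, while $\sec x-x$ has minimum $0.605\ldots$, attained at $\sin x=(\sqrt5-1)/2$.

It follows that $Q\cdot u(\psi_k)\ge1-\ell>0$. Since $0<\psi_k-\omega<3\pi/2$, we obtain $\psi_k<\omega+\pi/2$. With \eqref{eq:angles}, this shows that every edge of the tail has a positive component along $u(\omega)$. So every point of the tail covers $\omega$. The tail therefore covers exactly an interval $[0,\tau]$.

As $\varphi>\pi/2>\omega_P$, we have $2\omega<\tau<\varphi+\omega_P<2\varphi$. Thus
\[
\omega<\tau/2<\varphi\le\omega+\pi ,
\]
and the line $\mathbb R\,u(\tau/2)$ strictly separates $P$ from $Q$. Reflect the tail in this line. Its length and its covered interval are unchanged, but its first point is strictly closer to $P$. This contradicts minimality and proves the claim.

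(4). \emph{Conclusion.} We may assume $m\ge3$. By step (2), if $i\ge2$ then $O,P_1,\dots,P_{i-1}$ lie strictly on one side of the line $P_iP_{i+1}$. If $i\le m-2$, then $P_{i+2},\dots,P_m$ also lie strictly on one side, which for a closed path is the side of $O$. This proves (i) and (ii) for closed paths.

For an open path, suppose that some edge $P_iP_{i+1}$ is a diagonal of $K$, and take the last one. Then $P_i,\dots,P_m$ are in cyclic order, and $O$ and $P_m$ are on opposite sides. This contradicts step (3), so (i) holds. Property (ii) follows from step (2) when $i\ge2$, and from step (3) when $i=1$.
\end{proof}

\begin{definition}[Normal path]
An escaping polyline is \emph{normal} if it satisfies (i) and (iii), and $O$ and $K$ lie on or to the left of each line $P_iP_{i+1}$, $1\le i<m$.
\end{definition}

Here $m\ge2$, since one point covers less than half of the circle. When $m=2$, we regard $K$ as a polygon with two edges.

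\begin{lemma}[Reduction to normal paths]\label{lem:normal}
Let $\gamma$ be an open or closed escape path, and let $\eta>0$. After reflecting $\gamma$ if necessary, there is a normal path of the same kind, of length at most $|\gamma|+\eta$, that covers every direction covered by $\gamma$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:order} to a finite $\rho$-net in the set $A$ covered by $\gamma$. The resulting path has length at most $|\gamma|$. Its support function is therefore $|\gamma|$-Lipschitz, and is at least $1-\rho|\gamma|$ on $A$. Dilation by $(1-\rho|\gamma|)^{-1}$ preserves (i)--(iii). Take $\rho$ small.
\end{proof}

For a normal path $\gamma$, let $h$ be the support function of $K$. The normal cones $N_1,\dots,N_m$ at $P_1,\dots,P_m$ are consecutive closed intervals filling an interval of length $2\pi$. Rotate so that the first covered angle in this interval is $0$, and let $\Theta$ be the last. By (iii), $0\in N_1$ and $\Theta\in N_m$. The interval $(\Theta,2\pi)$ is a gap or is empty, so
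\[
\Theta=2\pi-\delta+\varepsilon,\qquad 0\le\varepsilon\le\delta .
\]
Let $\ell_i$ be the length of $\gamma$ up to $P_i$, and put
\[
\Lambda(\theta)=\ell_i-P_i\cdot u'(\theta)\qquad(\theta\in N_i).
\]
At the common endpoint $\theta$ of $N_i$ and $N_{i+1}$, we have $P_{i+1}-P_i=(\ell_{i+1}-\ell_i)u'(\theta)$. Hence $\Lambda$ is continuous, and $\Lambda'=h$.

\begin{lemma}[Estimates for normal paths]\label{lem:est}
\leavevmode
\begin{enumerate}
\item[(a)] If $\varepsilon<\delta$, then $[\varepsilon,\delta]$ and $[\Theta-\delta,\Theta-\varepsilon]$ lie in $A$.
\item[(b)] $h\ge0$ on $[0,\Theta]$. The mean of $h$ over each gap in $(0,\Theta)$ is at least $1/2$.
\item[(c)] For $0\le t\le\pi/3$, we have $\Lambda(t)\ge2\sin t$. If $\gamma$ is closed, then also $|\gamma|-\Lambda(\Theta-t)\ge2\sin t$.
\item[(d)] If $\gamma$ is open, $0\le\theta\le b\le\Theta$ and $b\in N_i$, then
\[
|\gamma|-\Lambda(\theta)\ge|P_m-P_i|+P_i\cdot u'(\theta).
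\]
In particular, $|\gamma|-\Lambda(\Theta-\pi/2)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Translate the gap $(\Theta,2\pi)$ by $\pm\delta$, use \eqref{eq:escape}, and take closures.

(b) By (iii), a gap contains no whole cone $N_i$, so it contains at most one edge normal. It contains at least one, because the gap of a single point is longer than $\pi$. At this normal $h\ge0$, by the position of $O$. On either side of it, $h$ is a sinusoid on an interval shorter than $\pi$, with one endpoint value $1$ and the other nonnegative. It is therefore nonnegative and concave there, with mean at least $1/2$.

(c) Since $\Lambda'=h\ge P_1\cdot u$,
\[
\Lambda(t)\ge|P_1|-P_1\cdot u'(t)\ge P_1\cdot\bigl(u'(-t)-u'(t)\bigr)=2h(0)\sin t\ge2\sin t .
\]
The estimate at the other end of a closed path is symmetric.

(d) Add $|\gamma|-\Lambda(b)\ge|P_m-P_i|+P_i\cdot u'(b)$ to $\int_\theta^bh\ge P_i\cdot(u'(\theta)-u'(b))$. For the last assertion take $i=m$ and $b=\Theta$.
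\end{proof}

Let $W=[\pi/3,\Theta-\pi/2]$ for an open path, and $W=[\pi/3,\Theta-\pi/3]$ for a closed path. Parts (c) and (d) give the general lower bound
\begin{equation}\label{eq:window}
|\gamma|\ \ge\ \La+\varepsilon-\int_W(1-h).
\end{equation}
If every direction is covered, then $\varepsilon=\delta$ and $h\ge1$, and we recover the bound of Isbell and Joris.

\section{Results for two lines at acute and right angles}

In this section we solve both problems for $\beta\le\pi/2$. For $\pi/3<\beta\le\pi/2$, put
\[
G=3\beta-\pi=2\pi-3\delta,\qquad z_0=\delta-\frac\pi2 ,
\]
so that $0<G\le\pi/2\le\delta<2\pi/3$. Define
\[
f_1(t)=\begin{cases}2\sin t,&0\le t\le\frac\pi3,\\ \sqrt3+t-\frac\pi3,&t\ge\frac\pi3,\end{cases}
\qquad
f_2(z)=\begin{cases}1+z_0-z+2\sin z,&0\le z\le z_0,\\ \sin z+\tan\frac\delta2\cos z,&z_0\le z\le\frac\pi2.\end{cases}
\]
The function $f_1$ is concave, with $f_1'(t)=\max(1,2\cos t)$ on $[0,\delta]$. The function $f_2$ is continuous and has initial slope $1$. It is strictly concave, since its slope at $z_0$ changes from $2\sin\delta-1$ to $2\sin\delta-\tan\frac\delta2$.

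\begin{theorem}[Exact solution for $\beta\le\pi/2$]\label{thm:exact}
If $0\le\beta\le\pi/3$, then
\[
\Lo=1+\sqrt3+\frac\pi6+\beta,\qquad \Lc=2\sqrt3+\frac\pi3+\beta .
\]
If $\pi/3<\beta\le\pi/2$, then
\begin{align}
\Lo&=\max_{0\le y\le G}\bigl[f_1(\delta-y)+2\sin y+f_2(G-y)\bigr],\label{eq:open}\\
\Lc&=2f_1\Bigl(\delta-\frac G2\Bigr)+4\sin\frac G2 .\label{eq:closed}
\end{align}
\end{theorem}

\begin{proof}
We have $f_1(t)\le\sqrt3+t-\pi/3$ and $f_2(z)\le1+z_0+z$. So all the claimed values are at most the corresponding $\La$. By Lemma~\ref{lem:normal}, it suffices to prove the lower bounds for a normal path $\gamma$.

(1). \emph{The case $\varepsilon\ge\beta$.} The gaps in $(0,\Theta)$ have total length at most $\pi-(\delta-\varepsilon)=\beta+\varepsilon\le2\varepsilon$. Lemma~\ref{lem:est}(b) gives $\int_W(1-h)\le\varepsilon$, and \eqref{eq:window} gives $|\gamma|\ge\La$.

From now on $\varepsilon<\beta\le\pi/2\le\delta$, so Lemma~\ref{lem:est}(a) applies.

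(2). \emph{The case $\beta\le\pi/3$.} Now $W\subset[\varepsilon,\Theta-\varepsilon]$, so $U\cap W\subset(\delta,\Theta-\delta)$. This interval has length at most $\varepsilon$. Since $h\ge0$, we again get $|\gamma|\ge\La$. This proves the first assertion. From now on $\beta>\pi/3$.

(3). \emph{Lower bound for open paths.} Fix $y\in[0,G]$, and put
\[
t=\delta-y,\qquad z=G-y,\qquad \mu=\delta+y .
\]
Let $Z_1=U\cap(\pi/3,t)$, which is empty if $t\le\pi/3$. By Lemma~\ref{lem:est}(a), $Z_1\subset(\pi/3,\varepsilon)$. Lemma~\ref{lem:est}(b),(c) and \eqref{eq:chord} at $\delta\in A$ give
\begin{equation}\label{eq:first}
\Lambda(\mu)\ge f_1(t)+2\sin y-|Z_1| .
\end{equation}
If $\theta\in Z_1$, then $y=\delta-t<\pi/3<\theta<\varepsilon$. Hence $\theta+\delta\in A\cap[\mu,\mu+\varepsilon]$. Since $h\ge0$,
\begin{equation}\label{eq:middle}
\Lambda(\mu+\varepsilon)-\Lambda(\mu)\ge|Z_1| .
\end{equation}
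It remains to show that
\begin{equation}\label{eq:last}
|\gamma|-\Lambda(\mu+\varepsilon)\ge f_2(z).
\end{equation}
Put $b=\Theta-\delta\in A$, so that $\mu+\varepsilon=b-z$. If $z\le z_0$, use \eqref{eq:chord} on $[b-z,b+z]$, then $h\ge1$ on $[b+z,\Theta-\pi/2]$, and then Lemma~\ref{lem:est}(d). The three contributions are $2\sin z$, $z_0-z$ and $1$.

If $z\ge z_0$, write $u'(b-z)=\lambda_1u(b)+\lambda_2u(\Theta)$, where
\[
\lambda_1=-\frac{\cos(z+\delta)}{\sin\delta}\ge0,\qquad \lambda_2=\frac{\cos z}{\sin\delta}\in[0,1].
\]
Choose $i$ with $b\in N_i$. Lemma~\ref{lem:est}(d), together with $|P_m-P_i|\ge\lambda_2(P_m-P_i)\cdot u(\Theta)$, gives
\[
|\gamma|-\Lambda(b-z)\ge\lambda_1h(b)+\lambda_2h(\Theta)\ge\lambda_1+\lambda_2=f_2(z).
\]
Adding \eqref{eq:first}, \eqref{eq:middle} and \eqref{eq:last} proves the lower bound in \eqref{eq:open}.

(4). \emph{Lower bound for closed paths.} Take $y=G/2$, so that $\Theta-\mu=\mu+\varepsilon$. Let $Z_2=U\cap(\Theta-t,\Theta-\pi/3)$. Estimate \eqref{eq:first} and its mirror image give
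\[
|\gamma|\ge2f_1(t)+4\sin y+\int_\mu^{\mu+\varepsilon}h-|Z_1|-|Z_2| .
\]
If $Z_1$ and $Z_2$ are empty, we are done. Otherwise, by symmetry, we may take $\theta\in Z_1$. The point $\theta+\delta\in A$ lies in $[\mu,\mu+\varepsilon]$, at distance at least $r=\min(y,\pi/3-y)$ from both ends. By \eqref{eq:chord}, the integral is at least $2\sin r$. On the other hand, $0<r\le\pi/6$, and
\[
|Z_j|\le\min(\beta,t)-\frac\pi3=\min\Bigl(\frac{2y}3,\ \frac\pi3-\frac{5y}3\Bigr)\le\frac{2r}3\le\sin r\qquad(j=1,2).
\]
This proves the lower bound in \eqref{eq:closed}.

(5). \emph{Construction of the first part, and of the closed path.} Let $0<y\le\delta/2$, with $t=\delta-y$ and $\mu=\delta+y$. If $t\ge\pi/3$, follow the arc-and-tangent path up to $p=u(t)$. If $t<\pi/3$, go straight to $p=(1,\cot t)$, which covers $[0,\pi-2t]\subset[0,\delta]$. In both cases $p\cdot u(t)=f_1'(t)\ge1$ and $p\cdot u(\delta)\le1$, and the length so far is $f_1(t)+p\cdot u'(t)$.

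Continue in direction $u'(t)$ to a point $X\in B_\delta$. This segment avoids $D$, so the path up to $X$ covers $[0,\delta]$. We have
\[
u(t)+u(\mu)=2\cos y\,u(\delta),\qquad u'(t)-u'(\mu)=2\sin y\,u(\delta).
\]
Therefore
\begin{equation}\label{eq:X}
X\cdot u(\mu)=d:=2\cos y-f_1'(t),
\end{equation}
and the length up to $X$ is $f_1(t)+2\sin y+X\cdot u'(\mu)$. Since $X\cdot u(t)\ge1$, we have $X=u(\delta)-\xi u'(\delta)$ with $\xi>0$. Thus $X\cdot u'(\mu)<0$.

For the closed path take $y=G/2$. Join $X$ to its mirror image in the line $\mathbb R\,u(\mu)$, and return to $O$ along the mirror image of the first part. The length is \eqref{eq:closed}. The path covers
\begin{equation}\label{eq:twoarcs}
[0,\delta]\cup[\delta+G,\ 2\pi-\delta],
\end{equation}
so it escapes.

(6). \emph{Construction of the open path.} Let $y$ maximize the concave function in \eqref{eq:open}, and put $z=G-y$. The one-sided derivatives of this function are $2\cos y-f_1'(t)-f_2'(z\mp)$. The derivative is positive at $y=0$ and negative at $y=G$. It is also negative when $y>\delta/2$, because then $f_1'(t)=2\cos t>2\cos y$, and $f_2$ is increasing at $z<\pi/2-\delta/2$. Hence $0<y<G$ and $y\le\delta/2$. So step (5) applies, and maximality gives $f_2'(z+)\le d\le f_2'(z-)$.

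Put $b=\delta+G=\mu+z$. Define $Y=u(b)+\zeta u'(b)$ by $Y\cdot u(\mu)=d$, that is, $\zeta=(\cos z-d)/\sin z$. Go straight from $X$ to $Y$, and finish as follows.
\begin{itemize}
\item If $z<z_0$, then $\zeta=\tan\frac z2$ and $Y=V(b,b+z)$. Go to $u(b+z)$, follow the circle to $u(b+z_0)$, and go to $V(b+z_0,b+\delta)$.
\item If $z=z_0$, then $\tan\frac z2\le\zeta\le\tan\frac\delta2$. Go perpendicularly to $B_{b+\delta}$. This segment has length $1+\sin z-\zeta\cos z\ge0$. It avoids $D$, because $Y\cdot u(b+z)\ge1$.
\item If $z>z_0$, then $\zeta=\tan\frac\delta2$ and $Y=V(b,b+\delta)$. Stop at $Y$.
\end{itemize}
In each case the path covers \eqref{eq:twoarcs}. The length after $Y$ is $f_2(z)-Y\cdot u'(\mu)$, where $Y\cdot u'(\mu)=\sin z+\zeta\cos z>0$. By \eqref{eq:X}, $|XY|=(Y-X)\cdot u'(\mu)$. The three lengths add up to \eqref{eq:open}.
\end{proof}

\begin{corollary}[Sharp threshold]
For $0\le\beta<\pi$, the open or closed arc-and-tangent path is optimal if and only if $\beta\le\pi/3$.
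\end{corollary}

\begin{proof}
One direction is Theorem~\ref{thm:exact}. If $\beta>\pi/3$, the angle $\pi-\delta/2$ is interior to the circular part of the path. Its distance from the gap $(2\pi-\delta,2\pi)$ exceeds $\delta$. A small shortcut there preserves \eqref{eq:escape}.
\end{proof}

For $60^\circ<\beta\le72^\circ$, the maximum in \eqref{eq:open} is at $y=G/2$, and $\Lo=\La-s(3\beta-\pi)$. The same formula gives $\Lc$ for $60^\circ<\beta\le84^\circ$. For the right angle, $\Lo=3\sqrt2$ and $\Lc=4\sqrt2$. Table~\ref{tab} compares the theorem with the earlier computations.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}\hline
$\beta$&$\Lo/2$&Table 1 of \cite{Deng26}&$\Lc/2$&Table 2 of \cite{Deng26}\\\hline
$70^\circ$&2.23273&2.23869&2.86055&2.86651\\\hline
$75^\circ$&2.25574&2.25994&2.89012&2.90581\\\hline
$80^\circ$&2.23976&2.23975&2.90658&2.91467\\\hline
$85^\circ$&2.19779&2.19793&2.90431&2.90458\\\hline
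$90^\circ$&2.12132&2.12132&2.82843&2.82842\\\hline
\end{tabular}
\caption{Optimal lengths at distance $1/2$, and the least values tabulated in \cite{Deng26}. Two of those values are below the optimum by $10^{-5}$, which we attribute to numerical tolerance.}
\label{tab}
\end{table}

\section{Extension to closed curves with no starting point}

In this section we solve the loop problem at every angle. It is the two-line version of Variation 4 in \cite[Section 7]{Deng26}.

\begin{theorem}[Exact solution for loops]\label{thm:loop}
For $0<\delta\le\pi$ and $n=\lfloor\pi/\delta\rfloor$,
\[
\Lf=2\pi-n\,s(\delta)-s\bigl((2\pi-(2n+1)\delta)_+\bigr),
\]
where $x_+=\max(x,0)$. This is also the least perimeter of a compact convex set whose support function satisfies $\max\{h(\theta),h(\theta+\delta)\}\ge1$ for all $\theta$.
\end{theorem}

For $\delta=\pi/n$ with $n\ge2$, the value is $4n\sin\frac\pi{2n}$. It is attained by the regular $n$-gon of circumradius $\sec\frac\pi{2n}$ centered at $O$.

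We need two ways to bound $\int(1-h)$ near a gap. Let $h$ be the support function of a convex polygon that satisfies \eqref{eq:escape}. There are finitely many gaps on the circle.

If $a,b\in A$ and $0<g=b-a\le\delta$, call $[a-g/2,b+g/2]$ the \emph{shadow} of $(a,b)$. Applying \eqref{eq:chord} at $a$ and $b$ gives
\begin{equation}\label{eq:shadow}
\int_{a-g/2}^{b+g/2}(1-h)\le s(g).
\end{equation}
Shadows of different gaps may overlap. The second bound is weaker but avoids this problem.

\begin{lemma}[Collars]\label{lem:collar}
Let $b$ be the right endpoint of a gap, let $[b,b+c]$ be the following component of $A$, and let $0<y\le\pi/3$. There is $r\in[0,\min(y,c/2)]$ such that
\begin{equation}\label{eq:oneside}
\int_{b-y}^{b+r}(1-h)\le0.456\,y^3 .
\end{equation}
Consequently, a gap of length $g\le2\pi/3$ lies in an interval, called its \emph{collar}, on which $\int(1-h)\le0.114\,g^3$. On each side, the collar extends beyond the gap by at most $g/2$, and by at most half of the adjacent component of $A$.
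\end{lemma}

\begin{proof}
A support point in direction $b$ has the form $Q=u(b)+\tan\alpha\,u'(b)$. It covers nothing just before $b$, so $0\le\alpha<\pi/2$. It covers $[b,b+2\alpha]$, so $\alpha\le c/2$. For $r=\min(\alpha,y)$,
\[
\int_{b-y}^{b+r}Q\cdot u=\sin y+\sin r+\tan\alpha\,(\cos y-\cos r)=\sin y+\cos y\tan r .
\]
The integral in \eqref{eq:oneside} is therefore at most $y-\sin y+M(y)$, where
\[
M(y)=\max_{0\le r<\pi/2}(r-\cos y\tan r).
\]
The maximum occurs at $\cos^2r=\cos y$. Thus $M(0)=0$ and
\[
M'(y)=\sin y\,\sqrt{\sec y-1}=(1-\cos y)\sqrt{1+\sec y}\le\sqrt3\,(1-\cos y).
\]
So the integral is at most $(1+\sqrt3)(y-\sin y)\le0.456\,y^3$. To obtain the collar, apply this bound and its mirror image with $y=g/2$.
\end{proof}

Call a gap \emph{large} if its length is at least $2\delta/3$, and \emph{small} otherwise.

\begin{lemma}[Spacing of gaps]\label{lem:spacing}
Two gaps in $\mathbb R$ either are at distance at least $\delta$, or lie together in an interval of length $\delta$. In particular, gaps longer than $\delta/2$ are at mutual distances at least $\delta$. A gap at distance less than $\delta$ from a large gap lies in the shadow of that large gap.
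\end{lemma}

\begin{proof}
Let the gaps be $(a,b)$ and $(a',b')$, with $b\le a'$. The differences of their points fill $(a'-b,b'-a)$, and this interval cannot contain $\delta$. For the last assertion, note that $\delta-g\le g/2$ when $g\ge2\delta/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loop}]
For $T\ge0$, put
\[
F(T)=k\,s(\delta)+s\bigl((T-(2k+1)\delta)_+\bigr),\qquad k=\lfloor T/(2\delta)\rfloor .
\]
We must show that $\Lf=2\pi-F(2\pi)$.

(1). \emph{Upper bound.} Divide the unit circle into $n$ arcs of length $2\delta$ and a remaining arc of length $r<2\delta$. Replace each of the $n$ arcs by a shortcut of size $\delta$. If $r>\delta$, put a shortcut of size $r-\delta$ at the center of the remaining arc. The lost arcs have length at most $\delta$ and mutual distances at least $\delta$. So the loop escapes, and its length is $2\pi-F(2\pi)$.

A loop is at least as long as the perimeter of its convex hull, which equals $\int_0^{2\pi}h$ by Cauchy's formula. Approximating the hull from outside, it remains to prove
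\begin{equation}\label{eq:goal}
\int_0^{2\pi}(1-h)\le F(2\pi)
\end{equation}
for convex polygons that satisfy \eqref{eq:escape}.

(2). \emph{Properties of $F$.} The function $F$ is nondecreasing, and $F(T+2\delta)=F(T)+s(\delta)$. It is also superadditive. By these two properties, it suffices to check this at $\delta+x$ and $\delta+x'$ with $0\le x,x'\le\delta$. There the assertion reads
\[
s(x)+s(x')\le s(\delta)+s\bigl((x+x'-\delta)_+\bigr),
\]
which follows from the convexity and monotonicity of $s$.

Next we show that
\begin{equation}\label{eq:Flower}
F(T)\ge0.024\,\delta^2T\qquad(2\delta\le T\le2\pi).
\end{equation}
Recall that $s(g)/g^3$ is decreasing. If $\delta>2\pi/3$, then $T<3\delta$ and $F(T)=s(\delta)\ge0.073\,\delta^3$, which suffices. If $\delta\le2\pi/3$, then $s(\delta)\ge0.078\,\delta^3$. With $k\ge1$ and $x=(T/\delta-2k-1)_+$, we get
\[
F(T)\ge(k+x^3)\,s(\delta)\ge0.31\,(2k+1+x)\,s(\delta)\ge0.31\cdot0.078\,\delta^2T .
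\]
The middle inequality uses $0.31x-x^3\le0.07$. This proves \eqref{eq:Flower}.

(3). \emph{Small gaps.} Let $2\delta\le T\le2\pi$. Consider a family of small gaps in an interval of length $T-\delta$, or any family of small gaps on the circle with $T=2\pi$. By \eqref{eq:escape}, their lengths satisfy $\sum g\le T/2$. By Lemma~\ref{lem:spacing}, those with $g>\delta/2$ satisfy $\sum(g+\delta)\le T$.

For $g\le\delta/2$, we have $g^3\le\delta^2g/4$. For $\delta/2\le g\le2\delta/3$, convexity gives $g^3\le\delta^2g/4+\frac7{90}\delta^2(g+\delta)$. The collars have disjoint interiors, and the integral of $1-h$ over their union is at most
\begin{equation}\label{eq:small}
0.114\sum g^3\le0.114\Bigl(\frac18+\frac7{90}\Bigr)\delta^2T<0.024\,\delta^2T\le F(T).
\end{equation}
If there is no large gap, this proves \eqref{eq:goal}, since $h\ge1$ outside the collars.

(4). \emph{Large gaps.} Otherwise, form \emph{blocks} as follows. Each large gap is a block. Between two cyclically consecutive large gaps, take the gaps at distance at least $\delta$ from both. If there are any, the smallest interval containing them is a block.

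The blocks are at mutual distances at least $\delta$. Extend each of them by $\delta/2$ on both sides. The extended blocks have disjoint interiors, and by Lemma~\ref{lem:spacing} they contain all the gaps.

Consider an extended block of length $T$. If the block itself has length at most $\delta$, then its shadow lies in the extended block and contains all the gaps there. By \eqref{eq:shadow}, the integral of $1-h$ over the extended block is at most $s(T-\delta)=F(T)$. If the block is longer than $\delta$, then all its gaps are small and their collars lie in the extended block. The same bound then follows from \eqref{eq:small}.

The lengths $T$ add up to at most $2\pi$. Superadditivity of $F$ now gives \eqref{eq:goal}.
\end{proof}

\section{Extension to nearly flat wedges}

In this section we return to paths from $O$. Combining \eqref{eq:window} with the estimates for gaps shows that the number of pieces of an optimal path is unbounded.

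\begin{theorem}[Sharp asymptotics and unbounded complexity]\label{thm:flat}
As $\delta=\pi-\beta\to0$,
\begin{align*}
\Lo&=1+\sqrt3+\frac{7\pi}6-\delta-\frac{7\pi}{144}\,\delta^2+O(\delta^3),\\
\Lc&=2\sqrt3+\frac{4\pi}3-\delta-\frac\pi{18}\,\delta^2+O(\delta^3).
\end{align*}
Every shortest open escape path crosses $D$ along at least $\frac{7\pi}{12\delta}-O(1)$ chords. Every shortest closed escape path crosses $D$ along at least $\frac{2\pi}{3\delta}-O(1)$ chords. The implied constants are absolute.
\end{theorem}

\begin{proof}
Let $w=7\pi/6$ for open paths and $w=4\pi/3$ for closed paths. In both cases the claimed length is $\La-w\delta^2/24+O(\delta^3)$. We assume that $\delta$ is small.

(1). \emph{Upper bound.} The circular part of the arc-and-tangent path has length $w-\delta$. Place $\lfloor(w-\delta)/(2\delta)\rfloor$ consecutive shortcuts of size $\delta$ on it. The lost arcs and $(2\pi-\delta,2\pi)$ are at mutual distances at least $\delta$, so the new path escapes. The total saving is $w\delta^2/24+O(\delta^3)$.

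(2). \emph{Lower bound.} Let $\gamma$ be a normal path. The interval $W$ in \eqref{eq:window} has length at most $w$. Let $\mathcal G$ be the set of large gaps at distance at least $\delta$ from $\mathbb R\setminus W$, and let $m_1$ be their total length. Let $m_2$ be the total length of the small gaps contained in $W$. By \eqref{eq:escape},
\begin{equation}\label{eq:mass}
m_1+m_2\le(w+\delta)/2 .
\end{equation}

We cover the gaps in $W$ by subintervals of $W$ with disjoint interiors. First take the shadows of the gaps in $\mathcal G$. By Lemma~\ref{lem:spacing}, each gap not contained in one of these shadows is at distance at least $\delta$ from all of $\mathcal G$. For each such gap that meets $W$, take its collar. A collar extends at most halfway to any other gap, so it overlaps neither a chosen shadow nor another collar.

Only the collars of the first and last gaps meeting $W$ can leave $W$. If the collar of the first gap $(a,b)$ does so, replace it by the interval in \eqref{eq:oneside} with $y=b-\max(a,\pi/3)\le\delta$. This interval lies in $W$, and it still extends at most halfway to the next gap. Treat the last gap symmetrically.

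These two intervals contribute at most $O(\delta^3)$ to $\int_W(1-h)$. So do the collars of the boundedly many large gaps outside $\mathcal G$. A gap in $\mathcal G$ contributes at most $s(g)\le\delta^2g/12$. A small gap contributes at most $0.114\,g^3\le0.051\,\delta^2g$. Hence
\[
\int_W(1-h)\le\frac{\delta^2}{12}\,m_1+0.051\,\delta^2m_2+O(\delta^3).
\]
Put $\kappa=\frac1{12}-0.051>0$. By \eqref{eq:window} and \eqref{eq:mass},
\begin{equation}\label{eq:stable}
|\gamma|\ge\La-\frac{w\delta^2}{24}+\kappa\,\delta^2\Bigl(\frac w2-m_1\Bigr)-O(\delta^3).
\end{equation}
Since $w/2-m_1\ge-\delta/2$, Lemma~\ref{lem:normal} now gives both expansions.

(3). \emph{Number of chords.} Let $\gamma_0$ be any shortest escape path. By Lemma~\ref{lem:normal}, after a reflection there is a normal path $\gamma$ with $|\gamma|\le|\gamma_0|+\delta^3$ that covers everything covered by $\gamma_0$. Step (1) and \eqref{eq:stable} give $m_1\ge w/2-O(\delta)$. So $\gamma$ has $N\ge w/(2\delta)-O(1)$ large gaps.

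These gaps are at mutual distances at least $\delta$, so they lie in distinct gaps of $\gamma_0$. The set covered by $\gamma_0$ therefore has at least $N$ components. Each maximal part of $\gamma_0$ outside $D$ covers a connected set. There are thus at least $N$ such parts, separated by at least $N-1$ passages through $D$. Points of $D$ cover nothing, so by minimality each passage is a straight chord.
\end{proof}

A straight segment crosses $D$ at most once. The number of segments in any shortest escape path therefore tends to infinity as the wedge opens to a half-plane.

\end{document}
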